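\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{The Multi-Basin Influence Function:\\
Leave-One-Out for Non-Convex, Non-Smooth Models from a Bounded Number of Fits}
\author{Claude}
\date{Autonomous unpublished manuscript}

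\begin{document}
\maketitle

\begin{abstract}
Influence functions are meant to replace $n$ retrainings by one fit. Without convexity this can fail, because deleting one example can send the minimizer to a different basin. We prove that boundedly many basins account for almost all deletions, and that inside each basin an influence function with a single small curvature matrix is accurate. The setting is empirical risk minimization with $O(n)$ parameters, where each loss depends on a bounded number of concentrated linear features. It includes neural networks of any fixed width and depth on high-dimensional inputs. The loss is any nonnegative $C^1$ function, the regularizer is any lower semicontinuous function on a compact set, and the objective carries an arbitrarily small random linear term. For every $\varepsilon>0$, a number of fits independent of the sample size and the dimension gives the leave-one-out prediction, optimal value and model to within $\varepsilon$, for all but an $\varepsilon$ fraction of the examples. We assume no convexity, no stability and no condition on a Hessian. Both the several basins and the random term are necessary.
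\end{abstract}

\section{Introduction}

Cross-validation, data attribution and robustness audits ask what a model would have been without a given training example. Influence functions answer with one preconditioned gradient step from the fitted model \cite{koh,giordano,wkm}. Lev and Wilson \cite{lw} showed that the Fisher matrix can serve as the preconditioner, and that the regularizer need not be differentiable. Their guarantees require strong convexity. The models that motivate their work are non-convex and high-dimensional, and there influence functions are observed to be fragile \cite{basu,bae}. They also leave open the analysis of Kronecker-factored influence functions \cite{kfac,grosse}.

Three obstacles separate this theory from those models. First, when the number of parameters is comparable to the sample size, an example changes its own prediction by a constant amount, so its deletion is not a small perturbation. Second, with sparsity constraints or quantized weights there may be no useful derivative of the fit. Third, a non-convex objective can have exponentially many local minima, and one deletion can change which of them is best. The first two obstacles have been overcome for convex problems \cite{rad,auddy,bellec1,bellec2}. The third cannot be overcome by any estimate that stays near one fitted model.

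This paper handles all three with the \emph{multi-basin influence function} (MBIF). It finds a bounded list of basins and measures one small curvature matrix in each. For a given deletion, it applies an influence function in every basin and selects the basin with the lowest predicted objective.

The contributions are the following.
\begin{itemize}
\item \textbf{Leave-one-out from a bounded number of fits.} MBIF recovers almost all of the $n$ individual leave-one-out results from a number of fits that does not grow with $n$ or with the dimension (Theorem~\ref{thm:main}). This holds for every regularizer and every dependence of the labels on the inputs, and it covers problems where retraining is unstable. To our knowledge, no earlier guarantee of this kind applies to general non-convex problems in high dimension.
\item \textbf{A second-order expansion without derivatives.} After a small random linear perturbation, \emph{every} objective responds quadratically to a fresh example, simultaneously in all of its near-optimal basins (Lemma~\ref{lem:quad}). The curvature matrix is shared by the examples. This justifies the Kronecker-factored form of self-influence.
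\item \textbf{Necessity.} One basin does not suffice, and without the perturbation no bounded list does (Proposition~\ref{prop:need}).
\end{itemize}

\textbf{Notation:} Norms and inner products are Euclidean for vectors and Frobenius for matrices. The Gaussian width of a bounded set $A\subset\R^p$ is $w(A)=\E\sup_{\theta\in A}\ip{G}{\theta}$, where $G\sim N(0,I_p)$. For a parameter set $\Theta$ and a function $\Lambda$ on it,
\[
\Ball(c,r)=\{\theta\in\Theta:\|\theta-c\|\le r\},\qquad
A(\Lambda,C)=\{\theta\in\Theta:\Lambda(\theta)\le\min\Lambda+C\}.
\]

\section{Problem Statement}

The data are $n$ independent copies $(\Phi_i,y_i)$ of a feature matrix $\Phi\in\R^{k\times p}$ and a label $y$ in a Euclidean space. The loss of example $i$ is $\ell_i(\theta)=\ell(\Phi_i\theta,y_i)$, and we call $\Phi_i\theta\in\R^k$ its \emph{prediction}. Generalized linear models have $k=1$. For a network with input $x\in\R^d$, first layer $W\in\R^{d\times k_1}$ and remaining weights $b\in\R^{k_2}$, take
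\[
\theta=(W,b),\qquad \Phi\theta=(W^\top x,b),\qquad k=k_1+k_2,
\]
and let $\ell$ compose the upper layers with the training loss. All layers are trained.

Given a parameter set $\Theta\subset\R^p$ and a regularizer $\pi$, the objective is
\begin{equation}\label{eq:erm}
L(\theta)=\sum_{i=1}^n\ell_i(\theta)+\pi(\theta)-\ip{\xi}{\theta},\qquad \xi\sim N(0,\sigma^2nI_p).
\end{equation}
The vector $\xi$ is drawn once, independently of the data, and is kept when examples are deleted. For $S\subset[n]$ put
\[
\ell_S=\sum_{i\in S}\ell_i,\qquad L_{-S}=L-\ell_S,\qquad
V_{-S}=\min_\Theta L_{-S},\qquad \hat\theta_{-S}=\argmin_\Theta L_{-S}.
\]
We write $V$ and $\hat\theta$ when $S$ is empty. These minimizers are almost surely unique (Appendix~\ref{app:tools}).

\begin{remark}
The last term of \eqref{eq:erm} is the objective perturbation used in private learning and certified removal \cite{cms,guo}. The constant $\sigma>0$ may be arbitrarily small. Under the assumptions below, the term changes $L/n$ by $O(\sigma)$ in expectation, uniformly on $\Theta$. When $p\asymp n$, such a term is already present in the penalty $\frac{\lambda n}{2}\|\theta-\theta_{\rm init}\|^2$, which decays the weights toward a random initialization $\theta_{\rm init}\sim N(0,s^2I_p/p)$.
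\end{remark}

\subsection{Inference Objective}

We want three quantities for each deleted set $S$.

\paragraph{Held-out predictions} The vectors $\Phi_i\hat\theta_{-S}$, $i\in S$, give the individual cross-validation residuals and the self-influence, or memorization, of each example.

\paragraph{The retrained model} The vector $\hat\theta_{-S}$ determines the test loss and fairness metrics after deletion. It identifies the examples whose removal changes the model substantially.

\paragraph{The retrained objective} The difference $V-V_{-S}$ is the likelihood-ratio diagnostic for the deleted examples. It is of order one, while $V$ is typically of order $n$.

An average of such quantities can be estimated by sampling a few deletions. The problem is to obtain them for each example.

\subsubsection{Inference Approximation}

An influence function with preconditioner $\mathbf C$ estimates the held-out prediction by
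\begin{equation}\label{eq:classical}
\Phi_i\hat\theta_{-i}\approx\Phi_i\hat\theta+\big(\Phi_i\mathbf C^{-1}\Phi_i^\top\big)\nabla\ell(\Phi_i\hat\theta,y_i).
\end{equation}
Here and below, $\nabla\ell$ is the gradient in the first argument. The matrix $\mathbf C$ may be a Hessian or a Fisher matrix. If it is a Kronecker product of an input factor $\mathbf A$ and an output factor $\mathbf G$ for a dense layer, the matrix in parentheses is $(x_i^\top\mathbf A^{-1}x_i)\mathbf G^{-1}$. The scalar typically concentrates in high dimension, so all examples share one small matrix. We keep this form, but we measure the matrix directly and use more than one base point.

\section{The Multi-Basin Influence Function}\label{sec:method}

Fix the size $m$ of the deleted sets; leave-one-out is $m=1$. The parameters of the method are integers $M$ and $N$, a threshold $C$, and radii $r_0>\dots>r_N>0$. It also uses $k$ fresh unlabeled examples $\Phi'_1,\dots,\Phi'_k$, which define the \emph{probe}
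\[
z(\theta)=\sum_{l=1}^k(\Phi'_l\theta)_l .
\]

\begin{enumerate}
\item \textbf{Find the basins.} Draw $M$ independent uniform sets $S_1,\dots,S_M$ of size $m$, and compute $c_a=\hat\theta_{-S_a}$. Retain the indices $a$ with $\ell_{S_a}(c_a)\le C$.

\item \textbf{Measure their curvature.} For each retained $a$ and each $0\le t\le N$, compute
\[
\mu_t=\min_{\Ball(c_a,r_t)}L+\min_{\Ball(c_a,r_t)}(L-z).
\]
Choose the $t\ge1$ for which $\mu_t-\mu_{t-1}$ is smallest. Let $\theta^a$ and $\theta^a_+$ minimize $L$ and $L-z$ on that ball. Let $\Gamma_a$ be the $k\times k$ matrix whose $l$th column is $\Phi'_l(\theta^a_+-\theta^a)$.

\item \textbf{Answer queries.} Put $g_i^a=\nabla\ell(\Phi_i\theta^a,y_i)$. For a set $S$, compute
\begin{equation}\label{eq:mbif}
\begin{aligned}
\tilde V^a_{-S}&=L(\theta^a)-\sum_{i\in S}\Big[\ell_i(\theta^a)+\tfrac12(g_i^a)^\top\Gamma_ag_i^a\Big],\\
\tilde h^a_i&=\Phi_i\theta^a+\Gamma_ag_i^a .
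\end{aligned}
\end{equation}
Select the retained $a$ with the smallest $\tilde V^a_{-S}$. Output $\tilde V_{-S}=\tilde V^a_{-S}$, $\tilde\theta_{-S}=\theta^a$, and $\tilde h_i=\tilde h^a_i$ for $i\in S$.
\end{enumerate}
If no index is retained, the output is arbitrary.

For ridge regression with inactive constraints, $\Gamma_a=\Phi'_1(\nabla^2L)^{-1}\Phi_1'^\top$. This is a randomized estimate of the leverage factor in \eqref{eq:classical}. In general, $\Gamma_a$ is a finite difference taken at the scale of one example. It remains meaningful when $\Theta$ is discrete.

\subsection{Computational Savings}

A \emph{fit} is one minimization of an objective of the form \eqref{eq:erm}, possibly over a ball and with an extra linear term. Steps 1 and 2 use at most $M(2N+3)$ fits, against $\binom nm$ for exhaustive retraining. After at most $M$ forward and backward passes over the data, each query costs $O(Mmk^2)$ operations. No $p\times p$ matrix is formed.

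\section{Theoretical Analysis}

The analysis uses three assumptions, with a fixed constant $B\ge1$.

\begin{assump}[Loss]\label{a:loss}
The function $\ell(h,y)$ is nonnegative and differentiable in $h$, and $\ell$ and $\nabla\ell$ are jointly continuous. The labels satisfy $\E\|y\|\le B$.
\end{assump}

\begin{assump}[Parameters]\label{a:par}
We have $p\le Bn$. The set $\Theta$ is nonempty and compact, with $\|\theta\|\le B$ on it. The function $\pi:\Theta\to\R$ is deterministic and lower semicontinuous.
\end{assump}

\begin{assump}[Concentrated Features]\label{a:feat}
We have $\|\E\Phi\|_{\rm op}\le B$, and every convex $1$-Lipschitz function $f$ satisfies
$\Prob(|f(\Phi)-\E f(\Phi)|>t)\le2e^{-t^2/B^2}$ for all $t>0$.
\end{assump}

For the networks above, Assumption~\ref{a:feat} holds when the input is a centered Lipschitz image of a standard Gaussian vector, or has independent, centered, bounded coordinates \cite{ledoux}. The input then has norm up to order $\sqrt n$. The labels may depend on the input in any way. Both $\Theta$ and $\pi$ may depend on $n$, and there is no bound on $\pi$. Thus $\ell_1$, group and $\ell_0$ penalties, rank constraints and binary weights are all allowed.

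\subsection{Related work}

The guarantee of Lev and Wilson \cite[Lem.~1]{lw}, like that of \cite{wkm}, is a Taylor estimate under strong convexity. For $p\asymp n$, the study of \eqref{eq:classical} goes back to \cite{elkaroui,rad}, and non-smooth regularizers are treated in \cite{auddy,bellec1,bellec2,lin}. The statement closest to ours is the following.

\begin{prop}[{\cite[Prop.~1.1]{bellec1}}]\label{prop:bellec}
Let $k=1$, $\sigma=0$, $\Theta=\R^p$ and $p\asymp n$. Suppose that the features are $N(0,\Sigma)$ and the labels follow a single-index model. Suppose that $\ell$ is convex, that $\ell$ and $\ell'$ are $1$-Lipschitz, and that $\pi$ is minimized at $0$ and $\mu n$-strongly convex in the norm of $\Sigma$. Then there is a scalar $\hat\gamma$, defined through the derivative of the fit, such that
\[
\sum_{i=1}^n\E\big(\Phi_i\hat\theta+\hat\gamma\,\ell'(\Phi_i\hat\theta,y_i)-\Phi_i\hat\theta_{-i}\big)^2=O(1).
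\]
\end{prop}

Less is known without convexity. Bae et al.\ \cite{bae} relate influence functions to a proximal objective, rather than to retraining. Rubinstein and Hopkins \cite{rh} show under local strong convexity that some local minimizer lies near the Newton step. It need not be the one that retraining returns. Exact asymptotics for Gaussian single-index problems are known under a stability condition or for large $n/p$ \cite{vilucchio,ms}. Outside that range, many competing minima are expected \cite{mz}.

Several of our ingredients have earlier sources. Minimizing over competing states, with a quadratic correction in each, is the picture behind the non-rigorous cavity method \cite{mpv,mp}. A state-by-state version is proved for generic $p$-spin models at positive temperature in \cite{aj}. Adding a small Gaussian term to force structure is standard in spin glass theory \cite{ac}. Chatterjee and Ray \cite{cr} study the compactness of the solutions of random optimization problems under small changes to the input. Our change of measure is the one behind objective perturbation \cite{cms}. The probe is a relative of the randomized derivative estimates in \cite{ramani,randalo}.

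\subsection{The Multi-Basin Influence Function}\label{sec:results}

The two lemmas concern an arbitrary objective. Let $\Lambda_0:\Theta\to\R$ be any fixed lower semicontinuous function, and put
\[
\Lambda(\theta)=\Lambda_0(\theta)-\ip{\xi}{\theta},\qquad e(\theta)=\Lambda(\theta)-\min\Lambda .
\]
The first lemma bounds the width of the near-optimal set. By Sudakov's inequality, that set is then covered by a bounded number of small balls.

\begin{lem}[Few Basins]\label{lem:width}
Under Assumption~\ref{a:par}, for every $C>0$,
\[
\E\,w(A(\Lambda,C))\le2\sqrt{\beta C},\qquad \beta=B^{3/2}/(2\sigma).
\]
\end{lem}
\noindent\emph{Proof sketch.} If the set were wide, a slight increase in the variance of $\xi$ would lower the expected minimum substantially. But the expected minimum is Lipschitz in that variance. See Appendix~\ref{app:width}.\qed

Now let $\bPhi=(\Phi_1,\dots,\Phi_q)$ consist of $q\ge2$ independent copies of $\Phi$, independent of $\xi$. Write $\bPhi\theta$ for the $q\times k$ matrix with rows $(\Phi_j\theta)^\top$. The \emph{response} of a ball to forces $T\in\R^{q\times k}$ on these examples is the convex function
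\[
F_{c,\rho}(T)=\max_{\theta\in\Ball(c,\rho)}\big\{\ip{T}{\bPhi\theta}-e(\theta)\big\}.
\]

\begin{lem}[Quadratic Response]\label{lem:quad}
Suppose Assumptions~\ref{a:par} and \ref{a:feat} hold. For all $\eta,R>0$ there is $r\in(0,R)$, depending only on $(\eta,R,q,k,B,\sigma)$, such that the following holds with probability at least $1-\eta$. For every $c\in A(\Lambda,1/\eta)$ there are $\rho\in[r,R]$, $E\in\R$, $v\in\R^{q\times k}$ and a symmetric $k\times k$ matrix $\Gamma\succeq0$ with
\begin{equation}\label{eq:quad}
\Big|F_{c,\rho}(T)+E-\ip Tv-\tfrac12\ip{T}{T\Gamma}\Big|\le\eta
\qquad\text{whenever }\|T\|\le1/\eta .
\end{equation}
\end{lem}
\noindent\emph{Proof sketch.} On a small fixed ball the response concentrates, so at $T=0$ it treats the $q$ examples alike. Generic chaining extends this to all near-optimal centers, including those that depend on $\bPhi$. Moving the base point to $T_0$ shifts $\xi$ by a vector of norm $O(\sqrt n)$, and this shift has a likelihood ratio bounded in $L^2$. So the response treats the examples alike at every base point. The only convex functions with that property are the quadratics in \eqref{eq:quad}. See Appendix~\ref{app:quad}.\qed

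\begin{thm}\label{thm:main}
Fix $\ell$, $k$, $B$, $m$, $\sigma>0$ and $\varepsilon\in(0,1)$. There are parameters $M,N,C,r_0,\dots,r_N$, depending only on these, with the following property. Take any $n\ge m$ and any $p$, $\Theta$, $\pi$ and data distribution satisfying Assumptions~\ref{a:loss}--\ref{a:feat}. For each $S\subset[n]$ of size $m$, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:main}
\max_{i\in S}\|\tilde h_i-\Phi_i\hat\theta_{-S}\|\le\varepsilon,\qquad
|\tilde V_{-S}-V_{-S}|\le\varepsilon,\qquad
\|\tilde\theta_{-S}-\hat\theta_{-S}\|\le\varepsilon .
\end{equation}
The probability is over the data, $\xi$ and the randomness of the method.
\end{thm}
\noindent\emph{Proof sketch.} Apply Lemma~\ref{lem:quad} to $L_{-S}$, for which the deleted examples and the probe are fresh. A duality argument shows that \eqref{eq:mbif} gives the result of retraining inside basin $a$, for all retained $a$ at once. By Lemma~\ref{lem:width}, one of the sampled basins contains $\hat\theta_{-S}$, and no distant point has nearly the same objective. See Appendix~\ref{app:main}.\qed

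The first bound in \eqref{eq:main} does not follow from the third, because $\|\Phi_i\|$ can be of order $\sqrt n$. The second bound is for the unnormalized objective, so it is an error of $\varepsilon/n$ in the average loss. The next two corollaries are proved in Appendix~\ref{app:rest}.

\begin{corol}[All Examples from the Same Fits]\label{cor:all}
Let $m=1$. With probability at least $1-\sqrt\varepsilon$, the bounds \eqref{eq:main} hold for at least $(1-\sqrt\varepsilon)n$ examples. For each such $i$, every inference objective $\Psi(\theta,h,y)$ that is $1$-Lipschitz in $\theta$ and in $h$ satisfies
\[
\big|\Psi(\tilde\theta_{-i},\tilde h_i,y_i)-\Psi(\hat\theta_{-i},\Phi_i\hat\theta_{-i},y_i)\big|\le2\varepsilon .
\]
\end{corol}

\begin{corol}[Stable Problems Need One Basin]\label{cor:stable}
Consider a sequence of problems, with $n\to\infty$, in which $\|\hat\theta_{-S}-\hat\theta\|\to0$ in probability, however slowly. Then Theorem~\ref{thm:main} holds with $M=1$ for all large $n$.
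\end{corol}

Corollary~\ref{cor:stable} gives a formula of the type in Proposition~\ref{prop:bellec} for non-convex networks, arbitrary regularizers and non-Gaussian inputs. Theorem~\ref{thm:main} gives its replacement when stability fails. It also describes group effects. The expression \eqref{eq:mbif} is additive over $S$, so up to $\varepsilon$, deleted examples interact only through the choice of basin.

\begin{remark}[Scope]
The theorem counts fits, not running time. As in the definition of $\hat\theta_{-S}$, a fit is a global minimization, and this can be computationally hard. The constants come partly from compactness and are not practical. The accuracy $\varepsilon$ is an arbitrary constant, so effects of order $n^{-1/2}$ on a test point are not resolved. For convex problems, Proposition~\ref{prop:bellec} gives a rate and needs no perturbation, and in those respects it is stronger.
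\end{remark}

\section{Examples}

Two examples show that the form of Theorem~\ref{thm:main} is needed. Both have $k=m=1$ and standard Gaussian features, and both satisfy Assumptions~\ref{a:loss}--\ref{a:feat}. The constructions are in Appendix~\ref{app:rest}.

\begin{prop}\label{prop:need}
There is $c>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(a)] For each $\sigma\in(0,1]$ there is a problem in which every data-dependent model is at distance at least $1/2$ from an expected fraction at least $c$ of the models $\hat\theta_{-i}$.
\item[(b)] For $\sigma=0$ there is a problem in which every data-dependent list of $M$ models is at distance at least $1/2$ from an expected fraction at least $c-M/n$ of the models $\hat\theta_{-i}$.
\end{enumerate}
\end{prop}

In (a), a single deletion moves the model by a constant distance with constant probability. Theorem~\ref{thm:main} still predicts which deletions do so, and where the model goes.

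\section{Concluding Remarks}

For a generically perturbed learning problem, leave-one-out retraining is approximately a minimum of boundedly many influence functions. Convexity and smoothness of the regularizer play no part in this. Stability only reduces the number of basins to one.

Three questions remain. The first is the true dependence of the number of fits on $\varepsilon$ and $\sigma$. The second is whether $k$ may grow with $n$, which would cover wide networks. The third is whether a similar description holds for the non-global minima found by gradient descent, where Lemma~\ref{lem:width} is unavailable.

\appendix

\section{Definitions and Useful Lemmas}\label{app:tools}

We use three classical facts \cite{talagrand}, \cite[Ch.~7--8]{vershynin}. There is a universal constant $C_0$ such that the following hold for every nonempty bounded $A\subset\R^p$.
\begin{enumerate}
\item[(F1)] \emph{Majorizing measures.} There are sets $A_l\subset A$ with $|A_l|\le2^{2^l}$ such that
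\[
\sum_{l\ge1}2^{l/2}\dist(c,A_l)\le C_0w(A)\qquad\text{for every }c\in A.
\]
\item[(F2)] \emph{Sub-Gaussian comparison.} Let $\zeta$ be a centered random vector with $\Prob(|\ip\zeta u|>t)\le2e^{-t^2/B^2}$ for all unit $u$ and all $t>0$. Then
$\E\sup_{\theta,\theta'\in A}\ip{\zeta}{\theta-\theta'}\le C_0Bw(A)$.
\item[(F3)] \emph{Sudakov's inequality.} For each $r>0$, the set $A$ has a partition into at most $\exp(C_0w(A)^2/r^2)$ parts of diameter at most $r$. Also $\diam A\le C_0w(A)$.
\end{enumerate}

Assumption~\ref{a:feat} extends to $q$ independent examples. If $f(\Phi_1,\dots,\Phi_q)$ is convex and $\kappa$-Lipschitz in each argument, then
\begin{equation}\label{eq:conc}
\Prob(|f-\E f|>t)\le2q\exp\big(-t^2/(q\kappa B)^2\big).
\end{equation}
Indeed, $\E[f\mid\Phi_1,\dots,\Phi_j]$ is convex and $\kappa$-Lipschitz in $\Phi_j$, so the assumption applies to each of the $q$ martingale increments.

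The function $\xi\mapsto\max_\Theta\{\ip\xi\theta-\Lambda_0(\theta)\}$ is finite and convex, and every maximizer is a subgradient of it. It is differentiable almost everywhere. Hence $\Lambda$ almost surely has a unique minimizer, which we call $\theta_*$. Any other ties are broken measurably.

\section{Proof of Lemma~\ref{lem:width}}\label{app:width}

Put $\tau=\sigma^2n$ and
$\psi(s)=\E\max_\Theta\{\sqrt s\ip G\theta-\Lambda_0(\theta)\}$. For $u>0$,
\[
\psi(\tau+u)-\psi(\tau)\le\big(\sqrt{\tau+u}-\sqrt\tau\big)B\,\E\|G\|
\le\frac{uB\sqrt p}{2\sqrt\tau}\le\beta u .
\]
Take $G$ independent of $\xi$ and restrict the maximum to $A(\Lambda,C)$. This gives
\[
\psi(\tau+u)=\E\max_\Theta\{\sqrt u\ip G\theta-\Lambda(\theta)\}
\ge\sqrt u\;\E\,w(A(\Lambda,C))-C+\psi(\tau).
\]
So $\E\,w(A(\Lambda,C))\le(\beta u+C)/\sqrt u$. Choose $u=C/\beta$.\qed

We will need the following consequences.

\begin{lem}[Growth Bounds]\label{lem:growth}
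In the setting of Lemma~\ref{lem:quad}, there is $K=K(q,k,B,\sigma)$ such that for all $C>0$,
\[
\E\sup_{\theta\in A(\Lambda,C)}\big(\|\theta-\theta_*\|+\|\bPhi(\theta-\theta_*)\|\big)\le K\sqrt C,
\]
and
\[
\E\sup_{\theta\in\Theta}\frac{\|\bPhi\theta\|}{(1+e(\theta))^{3/4}}\le K,\qquad
\E\sum_{j=1}^q\|\Phi_j\|^2\le Kn .
\]
\end{lem}
\begin{proof}
Each row of $\Phi_j-\E\Phi_j$ satisfies the hypothesis of (F2), and $\|\E\Phi_j\|_{\rm op}\le B$. The first bound follows by conditioning on $\xi$ and using (F2), (F3) and Lemma~\ref{lem:width}.

The supremum in the second bound is at most
\[
\|\bPhi\theta_*\|+\sum_{l\ge0}2^{-3(l-1)/4}\sup_{\theta\in A(\Lambda,2^l)}\|\bPhi(\theta-\theta_*)\|.
\]
The first term has bounded mean, since $\theta_*$ is bounded and independent of $\bPhi$. The $l$th summand has mean $O(2^{-l/4})$.

Finally, each entry of $\Phi$ has variance at most $2B^2$, so $\E\|\Phi\|^2\le kB^2(1+2p)$.
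\end{proof}

\section{Proof of Lemma~\ref{lem:quad}}\label{app:quad}

For $u\in\R^k$, let $u^{(j)}\in\R^{q\times k}$ have $j$th row $u^\top$ and all other rows zero.

\begin{defn}[Balanced Function]
A function $G:\R^{q\times k}\to\R$ is \emph{balanced at $T$} if
\begin{align}
G(T+u^{(j)})+G(T-u^{(j)})&=G(T+u^{(j')})+G(T-u^{(j')}),\label{eq:b1}\\
G(T+U+u^{(j)})-G(T+U)&\ge G(T)-G(T-u^{(j)})\label{eq:b2}
\end{align}
for all $u,j,j'$ and all $U$ whose $j$th row is zero.
\end{defn}
Adding an affine function to $G$ preserves both conditions. We call a function a \emph{Kronecker quadratic} if it has the form $-E+\ip Tv+\frac12\ip T{T\Gamma}$, with $\Gamma$ symmetric and positive semidefinite.

\subsection{Balanced Convex Functions Are Quadratic}

\begin{lem}\label{lem:rigid}
Given $K_0,\eta>0$, there are a finite set $\cT\subset\R^{q\times k}$ and $\eta'>0$ with the following property. Let $F$ be convex, with $|F(T)|\le K_0(1+\|T\|^4)$ everywhere. Suppose that for each $T_0\in\cT$, some function balanced at $T_0$ is within $\eta'$ of $F$ on $\cT$. Then $F$ is within $\eta$ of a Kronecker quadratic on $\{\|T\|\le1/\eta\}$.
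\end{lem}
\begin{proof}
First suppose that $F$ is convex and balanced at every point. Fix $T,u,j$ and a matrix $U$ whose $j$th row is zero. Put
\[
\phi_0(s)=F(T+su^{(j)}),\qquad \phi_1(s)=F(T+U+su^{(j)}).
\]
By \eqref{eq:b2}, $\phi_1(s+\delta)-\phi_1(s)\ge\phi_0(s)-\phi_0(s-\delta)$ for all $s$ and $\delta$. Hence $\phi_1'\ge\phi_0'$ almost everywhere. Replacing $(T,U)$ by $(T+U,-U)$ gives the reverse inequality. So the increments of $F$ in row $j$ do not depend on the other rows. Therefore $F(T)=\sum_jf_j(t_j)$, where the $t_j$ are the rows of $T$ and each $f_j$ is convex.

By \eqref{eq:b1}, for $j\ne j'$ and all $t,t',u$,
\[
f_j(t+u)+f_j(t-u)-2f_j(t)=f_{j'}(t'+u)+f_{j'}(t'-u)-2f_{j'}(t').
\]
Since $q\ge2$, this second difference is a function $D(u)$ of $u$ alone. Every mollification of every $f_j$ has the same second difference. Its Hessian is therefore the constant matrix $\Gamma\succeq0$ given by $u^\top\Gamma u=\lim_{s\to0}D(su)/s^2$. It follows that $f_j(t)-\frac12t^\top\Gamma t$ is affine, and $F$ is a Kronecker quadratic.

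Now suppose that the lemma fails. Take finite sets $\cT_\nu$ increasing to $\mathbb Q^{q\times k}$, tolerances $1/\nu$, and counterexamples $F_\nu$. These are convex and locally uniformly bounded, so a subsequence converges locally uniformly to a convex function $F$. Each instance of \eqref{eq:b1} or \eqref{eq:b2} with rational arguments involves four points, all of which eventually lie in $\cT_\nu$, as does its base point. So that instance holds for $F$. By continuity, $F$ is balanced everywhere, and is thus a Kronecker quadratic. This contradicts the choice of the $F_\nu$.
\end{proof}

\subsection{All Near-Optimal Balls Are Nearly Balanced at Zero}

\begin{lem}\label{lem:fresh}
Given a finite set $\cT$ and $C,\eta,\delta,R>0$, there is $r\in(0,R)$, depending only on these and on $(q,k,B,\sigma)$, such that the following holds with probability at least $1-\delta$. For every $c\in A(\Lambda,C)$, some function $G$ balanced at $0$ satisfies
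\[
F_{c,r}-\eta\le G\le F_{c,R}+\eta\qquad\text{on }\cT .
\]
\end{lem}
\begin{proof}
Write $A=A(\Lambda,C)$. By Lemma~\ref{lem:width}, we have $w(A)\le w_0:=4\sqrt{\beta C}/\delta$ with probability at least $1-\delta/2$. Condition on such a $\xi$, and take the sets $A_l$ from (F1). They do not depend on $\bPhi$. For a number $\gamma\in(0,R/2]$ chosen below, set
\[
\rho_l=\gamma2^{-l/2},\qquad J=\lceil2C_0w_0/\gamma\rceil,\qquad r=\rho_J/2 .
\]
Let $c\in A$. By (F1), one of the first $J$ terms of the series is at most $\gamma/2$. So there are $l\le J$ and $c'\in A_l$ with $\|c-c'\|\le\rho_l/2$. For this pair,
\begin{equation}\label{eq:sandwich}
\Ball(c,r)\subset\Ball(c',\rho_l)\subset\Ball(c,R).
\end{equation}

For each $l$ and each $c'\in A_l$, define
\[
Z_{l,c'}(T)=\max_{\theta\in\Ball(c',\rho_l)}\big\{\ip{T}{(\bPhi-\E\bPhi)(\theta-c')}-e(\theta)\big\},
\]
and let $\bar Z_{l,c'}(T)$ be its expectation over $\bPhi$. The $\Phi_j$ are i.i.d., so $\bar Z_{l,c'}$ is invariant under row permutations. This gives \eqref{eq:b1} at $0$. Jensen's inequality in $\Phi_j$ gives $\bar Z_{l,c'}(U+u^{(j)})\ge\bar Z_{l,c'}(U)$ whenever the $j$th row of $U$ is zero. So at $T=0$ the left side of \eqref{eq:b2} is nonnegative and the right side is nonpositive. Thus $\bar Z_{l,c'}$ is balanced at $0$.

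Let $D=1+\max_{T\in\cT}\|T\|$. For $T\in\cT$, the variable $Z_{l,c'}(T)$ is convex and $D\rho_l$-Lipschitz in each $\Phi_j$. By \eqref{eq:conc}, the probability that $|Z_{l,c'}(T)-\bar Z_{l,c'}(T)|>\eta/2$ for some $l$, some $c'\in A_l$ and some $T\in\cT$ is at most
\[
2q|\cT|\sum_{l\ge1}2^{2^l}\exp\Big(-\frac{\eta^2\,2^l}{(2qDB\gamma)^2}\Big).
\]
Choose $\gamma$ so small that this is at most $\delta/2$, and that $\sqrt qBD\gamma\le\eta/2$. The second condition gives $|\ip T{(\E\bPhi)(\theta-c')}|\le\eta/2$ on $\Ball(c',\rho_l)$. Hence, on the good event,
\[
G(T)=\ip T{\bPhi c'}+\bar Z_{l,c'}(T)
\]
is within $\eta$ of $F_{c',\rho_l}$ on $\cT$. It is balanced at $0$, and \eqref{eq:sandwich} completes the proof.
\end{proof}

\subsection{Moving the Base Point}

We now prove Lemma~\ref{lem:quad}.

\textbf{Step 1: a compact family.} By Lemma~\ref{lem:growth} and Markov's inequality, there is $K_1$ such that the event
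\[
\mathcal G=\Big\{\sum_j\|\Phi_j\|^2\le K_1n,\quad
\|\bPhi\theta\|\le K_1(1+e(\theta))^{3/4}\ \text{for all }\theta\Big\}
\]
has probability at least $1-\eta/2$. We have $s(1+e)^{3/4}\le1+e+s^4$ for $s,e\ge0$. So on $\mathcal G$,
\[
\ip T{\bPhi\theta}-e(\theta)\le1+K_1^4\|T\|^4\qquad\text{for all }\theta\text{ and }T.
\]
Evaluating at $\theta=c$ gives a lower bound on the response. Hence there is $K_0$ such that, on $\mathcal G$,
\begin{equation}\label{eq:K0}
|F_{c,\rho}(T)|\le K_0(1+\|T\|^4)\qquad\text{for all }c\in A(\Lambda,1/\eta),\ \rho\in[0,\infty],\ T .
\end{equation}
Take $\cT$ and $\eta'$ from Lemma~\ref{lem:rigid}. Put
\[
C'=2K_0\max_{T\in\cT}(1+\|T\|^4),\qquad J'=\lceil2|\cT|C'/\eta'\rceil .
\]

\textbf{Step 2: change of measure.} Fix $T_0\in\cT$, with rows $t_j$, and put $\Delta=\sum_j\Phi_j^\top t_j$. Replacing $\xi$ by $\xi+\Delta$ replaces $\Lambda$ by
\[
\Lambda'(\theta)=\Lambda(\theta)-\ip{T_0}{\bPhi\theta}.
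\]
The response of $\Lambda'$ is $T\mapsto F_{c,\rho}(T_0+T)-F_{c,\infty}(T_0)$, and the subtracted constant does not depend on $c$ or $\rho$. Moreover,
$\Lambda'(c)-\min\Lambda'=F_{c,\infty}(T_0)-F_{c,0}(T_0)$.
By \eqref{eq:K0}, $A(\Lambda,1/\eta)\subset A(\Lambda',C')$ on $\mathcal G$.

Given $\bPhi$, the density of $\xi+\Delta$ with respect to the law of $\xi$ has second moment $\exp(\|\Delta\|^2/(\sigma^2n))$. When $\sum_j\|\Phi_j\|^2\le K_1n$, we have $\|\Delta\|^2\le K_1n\|T_0\|^2$. By Cauchy--Schwarz, every event $\mathcal B$ satisfies
\begin{equation}\label{eq:cm}
\Prob\big(\{(\xi+\Delta,\bPhi)\in\mathcal B\}\cap\mathcal G\big)
\le\exp\Big(\frac{K_1\|T_0\|^2}{2\sigma^2}\Big)\,\Prob\big((\xi,\bPhi)\in\mathcal B\big)^{1/2}.
\end{equation}

\textbf{Step 3: a common scale.} Set $s_0=R$. For $1\le t\le J'$, let $s_t$ be the radius supplied by Lemma~\ref{lem:fresh} for the set $\cT-\cT$, level $C'$, accuracy $\eta'/2$, failure probability $\delta$ and outer radius $s_{t-1}$. Apply \eqref{eq:cm} to the failure event of that lemma, for each $t$ and each $T_0\in\cT$. None of $J'$, $\cT$ and $K_1$ depends on $\delta$. So we can choose $\delta$ such that these $J'|\cT|$ bounds sum to at most $\eta/2$.

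With probability at least $1-\eta$, the event $\mathcal G$ therefore holds together with the following statement. For every $c\in A(\Lambda,1/\eta)$, $1\le t\le J'$ and $T_0\in\cT$, some function $G$ balanced at $T_0$ satisfies
\[
F_{c,s_t}-\eta'/2\le G\le F_{c,s_{t-1}}+\eta'/2\qquad\text{on }\cT .
\]
Fix $c$. The numbers $\sum_{T\in\cT}\big(F_{c,s_{t-1}}(T)-F_{c,s_t}(T)\big)$ are nonnegative. By \eqref{eq:K0}, their sum over $t$ is at most $|\cT|C'$. So one of them is at most $\eta'/2$. For that $t$, the function $F_{c,s_t}$ satisfies the hypotheses of Lemma~\ref{lem:rigid}. This proves Lemma~\ref{lem:quad}, with $\rho=s_t$ and $r=s_{J'}$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{From Linear Forces to Non-Convex Losses}

Lemma~\ref{lem:quad} describes linear forces, while an example enters through a non-convex loss. The next lemma is deterministic and connects the two.

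\begin{lem}\label{lem:dual}
Fix $K\ge1$ and a family $\mathcal F$ of $C^1$ functions on $\R^{q\times k}$ whose gradients are uniformly bounded and uniformly equicontinuous on each bounded set. Let $Q$ be compact, $e:Q\to\R$ lower semicontinuous, and $u:Q\to\R^{q\times k}$ continuous. Suppose that
\[
F(T)=\max_{\theta\in Q}\{\ip T{u(\theta)}-e(\theta)\}
\]
satisfies \eqref{eq:quad}, with $\Gamma\succeq0$ and $\|v\|,\|\Gamma\|\le K$. Let $f\in\mathcal F$. Let $\theta$ minimize $e+f\circ u$ on $Q$ to within $\eta$, and suppose that $\|u(\theta)\|\le K$. Then, with $g=\nabla f(u(\theta))$,
\[
u(\theta)=v-g\Gamma+o(1),\qquad e(\theta)=E+\tfrac12\ip g{g\Gamma}+o(1).
\]
The errors tend to zero as $\eta\to0$, at a rate depending only on $K$ and $\mathcal F$.
\end{lem}
\begin{proof}
Write $u=u(\theta)$, and let
$D=1+\sup\{\|\nabla f'(u')\|:f'\in\mathcal F,\ \|u'\|\le3K\}$.
Assume that $\eta\le1/(D+2)$.

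For $\|T\|\le D+1$, let $\theta_T$ attain $F(T)$. Then $F(T+U)\ge F(T)+\ip U{u(\theta_T)}$. For $\|U\|=\sqrt\eta$, this and \eqref{eq:quad} give
\[
\ip U{u(\theta_T)-v-T\Gamma}\le(2+K/2)\eta .
\]
Hence $u(\theta_T)=v+T\Gamma+o(1)$, and
$e(\theta_T)=\ip T{u(\theta_T)}-F(T)=E+\frac12\ip T{T\Gamma}+o(1)$.
Comparing $\theta$ with $\theta_T$ yields
\begin{equation}\label{eq:up}
e(\theta)+f(u)\le E+\tfrac12\ip T{T\Gamma}+f(v+T\Gamma)+o(1)\qquad(\|T\|\le D+1).
\end{equation}

Let $T_*$ maximize $\ip T{u-v}-\frac12\ip T{T\Gamma}$ over $\|T\|\le D$, and put $u_*=v+T_*\Gamma$. The optimality condition is $u-u_*=\lambda T_*$, where $\lambda\ge0$, and $\lambda=0$ unless $\|T_*\|=D$. Thus $\ip{T_*}{u-u_*}=D\|u-u_*\|$. Also $\ip{u_*-v}{u-u_*}\ge0$, so $\|u_*-v\|\le\|u-v\|$ and $\|u_*\|\le3K$. By \eqref{eq:quad},
\begin{equation}\label{eq:low}
e(\theta)\ge\ip{T_*}u-F(T_*)\ge E+\tfrac12\ip{T_*}{T_*\Gamma}+D\|u-u_*\|-\eta .
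\end{equation}
Combining \eqref{eq:low} with \eqref{eq:up} at $T_*$ gives
\[
D\|u-u_*\|\le f(u_*)-f(u)+o(1)\le(D-1)\|u-u_*\|+o(1).
\]
Therefore
\begin{equation}\label{eq:star}
u=v+T_*\Gamma+o(1),\qquad e(\theta)=E+\tfrac12\ip{T_*}{T_*\Gamma}+o(1).
\end{equation}

Now apply \eqref{eq:up} at $T_*+U$, with $\|U\|\le1$. By \eqref{eq:star},
\[
0\le\ip U{T_*\Gamma}+\tfrac12\ip U{U\Gamma}+f(u+U\Gamma)-f(u)+o(1)
\le\ip U{(T_*+g)\Gamma}+\|U\|\,\omega(\|U\|)+o(1).
\]
Here $\omega(s)\to0$ as $s\to0$, and $\omega$ depends only on $K$ and $\mathcal F$. Choosing the direction of $U$ gives $\|(T_*+g)\Gamma\|\le\omega(s)+o(1)/s$ for every $s\in(0,1]$. So $T_*\Gamma=-g\Gamma+o(1)$. Finally,
\[
\ip{T_*}{T_*\Gamma}-\ip g{g\Gamma}=\ip{T_*-g}{(T_*+g)\Gamma}=o(1).
\]
Substitute these two relations into \eqref{eq:star}.
\end{proof}

\subsection{The Proof}

Fix $S$. Put $\Lambda=L_{-S}$ and $e=L_{-S}-V_{-S}$. Let $\bPhi$ consist of the $\Phi_i$ with $i\in S$ and the probe examples $\Phi'_l$, so that $q=m+k\ge2$. Conditionally on the examples outside $S$, we are in the setting of Section~\ref{sec:results}. Conditionally on all the data, Lemma~\ref{lem:width} also applies to $L$.

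Call a set $S'$ \emph{light} if $\ell_{S'}(\hat\theta_{-S'})\le C$. The retained indices are those with $S_a$ light. Since $\ell\ge0$, we have $V_{-S'}\le V$, and so
\begin{equation}\label{eq:light}
S'\text{ light}\quad\Longrightarrow\quad V\le L(\hat\theta_{-S'})\le V_{-S'}+C\le V+C .
\end{equation}
For $i\in S$, the vector $\hat\theta_{-S}$ is bounded and independent of $\Phi_i$. So $\|\Phi_i\hat\theta_{-S}\|$ and $\|y_i\|$ have bounded means. By continuity of $\ell$, we can fix $C$ such that $S$ is light with probability at least $1-\varepsilon/8$.

Given $N$, set $r_0=1/N$. Let $r_t$ be the radius supplied by Lemma~\ref{lem:quad} for $\eta=N^{-2}$ and $R=r_{t-1}$. We choose $N$ next, and $M$ last. Below, $K$ denotes constants that depend only on $(\ell,k,B,m,\sigma,\varepsilon)$. The symbol $o(1)$ denotes errors that tend to zero as $N\to\infty$, at a rate depending only on the same quantities. In particular, neither depends on $M$.

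\textbf{Step 1: a priori bounds.} By Lemma~\ref{lem:growth}, with probability at least $1-\varepsilon/4$,
\begin{equation}\label{eq:E1}
S\text{ is light},\qquad\max_{i\in S}\|y_i\|\le K,\qquad
\|\bPhi\theta\|\le K(1+e(\theta))^{3/4}\ \text{ for all }\theta .
\end{equation}
Work on this event, and let $a$ be any retained index. Applying \eqref{eq:light} to $S_a$ and to $S$ gives
\[
e(c_a)\le L(c_a)-V_{-S}\le2C .
\]
Since $|z(\theta)|\le\sqrt k\|\bPhi\theta\|$, it follows that $|z(c_a)|\le K$. For all $\theta$ we also have
\[
L(\theta)-V_{-S}\ge e(\theta),\qquad L(\theta)-z(\theta)-V_{-S}\ge\tfrac12e(\theta)-K .
\]
So on every ball centered at $c_a$, the minima of $L$ and $L-z$ are within $K$ of $V_{-S}$. The minimizers of $L$, $L-z$ and $L_{-S}$ on such a ball satisfy $e\le K$, and hence $\|\bPhi\theta\|\le K$.

Both terms of $\mu_t$ are nondecreasing in $t$, and $\mu_N-\mu_0\le K$. The selected $t$ therefore has $\mu_t-\mu_{t-1}\le K/N$. Thus $\theta^a$ and $\theta^a_+$, which lie in $\Ball(c_a,r_t)$, minimize their objectives to within $K/N$ on $\Ball(c_a,r_{t-1})$.

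\textbf{Step 2: the formula retrains within each basin.} With probability at least $1-1/N$, the conclusion of Lemma~\ref{lem:quad} holds for all $N$ pairs $(r_{t-1},r_t)$. Take $N\ge4/\varepsilon$ with $N^2\ge2C$, and work on this event too. The conclusion is uniform over the center. So it applies to $c_a$, even though $c_a$ depends on the examples in $S$.

For the selected $t$, we obtain $\rho\in[r_t,r_{t-1}]$ and a triple $(E,v,\Gamma)$. By \eqref{eq:E1}, $|F_{c_a,\rho}(T)|\le K$ for $\|T\|\le1$, so $\|v\|,\|\Gamma\|\le K$. Write $v_i$, $i\in S$, and $v'_l$, $l\le k$, for the rows of $v$. Let $\theta^a_0$ minimize $L_{-S}$ on $Q=\Ball(c_a,\rho)$.

Apply Lemma~\ref{lem:dual} on $Q$ three times, with $u(\theta)=\bPhi\theta$ and tolerance $K/N$. The functions $f$ below form an admissible family, by Assumption~\ref{a:loss} and the bound on the labels.
\begin{itemize}
\item With $f=0$, at $\theta^a_0$:
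\[
\Phi_i\theta^a_0=v_i+o(1),\qquad e(\theta^a_0)=E+o(1).
\]
\item With $f(u)=\sum_{i\in S}\ell(u_i,y_i)$, at $\theta^a$:
\[
\Phi_i\theta^a=v_i-\Gamma g_i^a+o(1),\qquad \Phi'_l\theta^a=v'_l+o(1),
\]
\[
e(\theta^a)=E+\tfrac12\sum_{i\in S}(g_i^a)^\top\Gamma g_i^a+o(1).
\]
\item With $f(u)=\sum_{i\in S}\ell(u_i,y_i)-\sum_l(u'_l)_l$, at $\theta^a_+$:
\[
\Phi'_l\theta^a_+=v'_l+(l\text{th column of }\Gamma)+o(1).
\]
\end{itemize}
The last two items show that $\Gamma_a=\Gamma+o(1)$. The vectors $g_i^a$ are bounded by $K$. Substitution in \eqref{eq:mbif} now gives a deterministic $\omega_N=o(1)$ such that, for every retained $a$ and every $i\in S$,
\begin{equation}\label{eq:basin}
|\tilde V^a_{-S}-L_{-S}(\theta^a_0)|\le\omega_N,\qquad
\|\tilde h^a_i-\Phi_i\theta^a_0\|\le\omega_N,\qquad
\|\theta^a-\theta^a_0\|\le\omega_N .
\end{equation}
The last bound uses $\rho\le1/N$.

\textbf{Step 3: the retrained minimizer is isolated.} By the first bound of Lemma~\ref{lem:growth}, there is $\zeta>0$, not depending on $N$, such that with probability at least $1-\varepsilon/4$,
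\begin{equation}\label{eq:iso}
e(\theta)\le\zeta\quad\Longrightarrow\quad
\|\theta-\hat\theta_{-S}\|+\|\bPhi(\theta-\hat\theta_{-S})\|\le\varepsilon/2 .
\end{equation}
Fix $N$ so large that $2\omega_N\le\min(\zeta,\varepsilon)$. This also fixes the radii.

\textbf{Step 4: the right basin is sampled.} By Lemma~\ref{lem:width} and (F3), there is a constant $J$ such that, with probability at least $1-\varepsilon/16$, the set $A(L,C)$ has a partition into at most $J$ parts of diameter at most $r_N$. Condition on the data and $\xi$ in this event. By \eqref{eq:light}, $\hat\theta_{-S'}$ lies in one of the parts whenever $S'$ is light.

Let $p_j$ be the fraction of the sets $S'$ of size $m$ that are light and have $\hat\theta_{-S'}$ in part $j$. Consider a uniformly random set, independent of $S_1,\dots,S_M$. The probability that it is light and that its part contains no retained $c_a$ is
\[
\sum_jp_j(1-p_j)^M\le J/M .
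\]
Take $M\ge16J/\varepsilon$. The examples are exchangeable, so unconditional probabilities are the same for a random set and for our fixed $S$. Hence, with probability at least $1-\varepsilon/4$,
\begin{equation}\label{eq:cover}
\hat\theta_{-S}\in\Ball(c_b,r_N)\quad\text{for some retained }b .
\end{equation}

\textbf{Step 5: the selection is correct.} The events of the four steps hold together with probability at least $1-\varepsilon$. By \eqref{eq:cover}, $L_{-S}(\theta^b_0)=V_{-S}$. Let $a$ be the index selected by the method. Then \eqref{eq:basin} gives
\[
V_{-S}\le L_{-S}(\theta^a_0)\le\tilde V^a_{-S}+\omega_N
\le\tilde V^b_{-S}+\omega_N\le V_{-S}+2\omega_N .
\]
Thus $|\tilde V_{-S}-V_{-S}|\le\omega_N$ and $e(\theta^a_0)\le\zeta$. The other two bounds in \eqref{eq:main} follow from \eqref{eq:iso} at $\theta^a_0$, together with \eqref{eq:basin}.\qed

\section{Proofs of the Corollaries and of Proposition~\ref{prop:need}}\label{app:rest}

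\subsection{Proof of Corollary~\ref{cor:all}}
The expected fraction of examples that violate \eqref{eq:main} is at most $\varepsilon$. Apply Markov's inequality, and then the Lipschitz property of $\Psi$.\qed

\subsection{Proof of Corollary~\ref{cor:stable}}
The value of $M$ is used only for \eqref{eq:cover}. With $M=1$, that event fails with probability at most
\[
\Prob(S_1\text{ is not light})+\Prob\big(\|\hat\theta_{-S}-\hat\theta_{-S_1}\|>r_N\big).
\]
The first term is at most $\varepsilon/8$. The second tends to zero as $n\to\infty$, because both models approach $\hat\theta$ and $r_N$ is fixed.\qed

\subsection{Proof of Proposition~\ref{prop:need}}
Write $\Phi_i=x_i^\top$ with $x_i\sim N(0,I_p)$, and let $X$ have rows $x_i^\top$.

\textbf{(a)} Take $p=n$ and $\pi=0$. Let $\Theta$ be a subset of the unit sphere with exponentially many points, at pairwise distances at least $1$. By (F3), $w(\Theta)\ge c_0\sqrt n$ for a universal $c_0>0$. Let $\ell(h,y)=(h-y)^2$, with every label equal to a constant $Y>0$.

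Put $s=\sum_{i\ne2}x_i$. Comparing $\hat\theta_{-2}$ with the maximizer of $\ip s\theta$ gives
\[
2Y\ip s{\hat\theta_{-2}}\ge2Y\max_\Theta\ip s\theta-\|X\|_{\rm op}^2-2\|\xi\| .
\]
We have $\E\max_\Theta\ip s\theta\ge c_0(n-1)$. Also $\E\|X\|_{\rm op}^2+2\E\|\xi\|\le K(n-1)$ for a universal $K$. Take $Y=K/c_0$. Exchangeability then gives
\[
\E\,x_1^\top\hat\theta_{-2}\ge c_0/2,\qquad \E(x_1^\top\hat\theta_{-2})^2\le K .
\]
On the other hand, $x_1^\top\hat\theta_{-1}$ is standard normal. By Cauchy--Schwarz,
\[
c_0/2\le\E\,x_1^\top(\hat\theta_{-2}-\hat\theta_{-1})
\le(\sqrt K+1)\,\Prob(\hat\theta_{-1}\ne\hat\theta_{-2})^{1/2}.
\]
Whenever $\hat\theta_{-i}\ne\hat\theta_{-j}$, any model is at distance at least $1/2$ from one of the two. Averaging over pairs proves (a).

\textbf{(b)} Take $p=Bn$ for a large integer $B$, and $\ell(h,y)=\max(|h|-1,0)^2$. Draw $\theta_1,\dots,\theta_{3^n}$ independently from $N(0,I_p/p)$. For large $B$, chi-square tail bounds show that with probability $1-o(1)$ all norms lie in $[1/2,2]$ and all pairwise distances are at least $1$.

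\v{S}id\'ak's inequality \cite{sidak} states that $\Prob(\max_i|Z_i|\le1)\ge\prod_i\Prob(|Z_i|\le1)$ for every centered Gaussian vector $Z$. With probability $1-o(1)$ we have $\|x_i\|^2\le2p$ for all $i$. Given such an $X$, each $\theta_j$ has zero training loss with probability at least $2^{-n}$, because $\Prob(|N(0,2)|\le1)>1/2$. So some $\theta_j$ has zero training loss with probability $1-o(1)$. By averaging, we may fix a set $\Theta=\{\theta_j\}$, with the stated norms and distances, for which this holds with probability $1-o(1)$ over $X$.

Put $\pi(\theta_j)=\zeta j$, and break ties by index. Choose $\zeta>0$ so small that, with probability $1-o(1)$, every positive value of $\ell_i(\theta_j)$ exceeds $\zeta3^n$. On these events, $\hat\theta_{-i}$ is the first $\theta_j$ with zero loss on all examples other than $i$. The models $\hat\theta_{-i}$ with $\ell_i(\hat\theta_{-i})>0$ are then pairwise distinct, since each has positive loss on its own example only.

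By independence of $x_i$ and $\hat\theta_{-i}$,
\[
\Prob\big(\ell_i(\hat\theta_{-i})>0\big)\ge\Prob\big(|N(0,1)|>2\big)>0.04 .
\]
A list of $M$ models is at distance less than $1/2$ from at most $M$ distinct points of $\Theta$. This proves (b).\qed

\end{document}
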